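# Inference in Deep Gaussian Processes is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Gaussian processes (DGPs) are fitted by approximate methods because their posteriors have no closed form. Whether an efficient method can approximate these posteriors has, to our knowledge, remained open. We show that none can, unless NP ⊆ BPP. The result holds for every fixed DGP of depth at least two with radial basis function (RBF) or differentiable Matérn kernels, even when the input and all hidden layers are one-dimensional. It is also sharp. Returning half of the label vector $y$ always approximates the posterior mean to within $\|y\|/2$, and no polynomial-time algorithm achieves a smaller constant. Posterior sampling is hard as well, and every efficiently computable variational bound is loose on some data by an amount linear in the sample size. Finally, on a bounded domain the Matérn problem stays NP-hard, while two-layer RBF models admit a quasi-polynomial algorithm.

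## 1 Introduction

Gaussian processes (GPs) owe much of their popularity to the fact that regression on $N$ observations reduces to one $N\times N$ linear system (Rasmussen and Williams, 2006). A deep Gaussian process (DGP) composes several GPs and can therefore learn a representation of its inputs (Damianou and Lawrence, 2013). This flexibility has proven statistical benefits.

Composition also destroys the closed form of the posterior, and DGP inference is routinely called intractable. But many posteriors without a closed form can be approximated efficiently. Nor is there an obvious way to encode a hard problem. Once the depth, widths, kernels and noise level are fixed, a reduction can choose nothing except a list of noisy observations, possibly of a function of one real variable.

In this paper, we prove that this freedom is enough for NP-hardness. For every standard DGP, it is hard to distinguish data that the posterior fits almost perfectly from data that it ignores almost entirely. These are the two extreme behaviors of a DGP, so we obtain the exact limit on the accuracy of polynomial-time inference.

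The source of the difficulty is the hidden layer of finite width. It can send distant inputs to the same point, where they receive the same output. The outer layers then act as a lookup table, and the first layer acts as a pointer into it. The prior pays for the table once and pays little for each use. To compute the posterior, one must therefore decide whether many partially observed windows of data can be read from one small table. We show that this decision encodes a constraint satisfaction problem.

Our hard data sets span many length scales of the first layer. We also examine a fixed bounded domain, where the answer depends on the kernel.

## 2 Preliminaries

We first review earlier work on DGPs and on the complexity of Bayesian inference. Sec. 2.3 defines the model and gives the baseline against which algorithms are measured.

### 2.1 Deep Gaussian processes

Inference methods for DGPs include variational approximations (Damianou and Lawrence, 2013; Salimbeni and Deisenroth, 2017), expectation propagation (Bui et al., 2016) and Markov chain Monte Carlo (Dunlop et al., 2018; Havasi et al., 2018). None comes with a polynomial-time guarantee of accuracy. Havasi et al. (2018) report multimodal posteriors, which obstruct particular methods but do not rule out others.

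On the statistical side, suitably designed DGP priors attain nearly minimax rates for compositional functions (Finocchio and Schmidt-Hieber, 2023; Castillo and Randrianarisoa, 2024), whereas GP priors can be polynomially slower (Giordano et al., 2022). These results concern exact or tempered posteriors and do not bound the cost of computing them.

### 2.2 The complexity of Bayesian inference

Exact and approximate inference are NP-hard in belief networks (Cooper, 1990; Dagum and Luby, 1993), and there are hardness results for topic models (Sontag and Roy, 2011). The closest work to ours is that of Tosh and Dasgupta (2019). They transfer hardness from maximum likelihood estimation to posterior sampling by supplying enough data to overwhelm the prior. We use the same principle to pay for the lookup table. In these works the model or its dimension grows with the instance, whereas our model is fixed.

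For shallow kernel regression, Backurs et al. (2017) give conditional, nearly quadratic lower bounds at high accuracy. For Bayesian neural networks, sampling becomes easier under sufficient overparameterization (Hron et al., 2022; McDonald and Barron, 2024; Tiwary et al., 2026). Neither line of work covers a DGP of fixed width, and we know of no earlier superpolynomial lower bound for one.

### 2.3 The model and a trivial estimate

A stationary kernel on $\mathbb R^H$ is *RBF* if its spectral density is proportional to $e^{-|\omega|^2/2\kappa^2}$. It is *Matérn* with smoothness $\nu>0$ if its spectral density is proportional to $(\kappa^2+|\omega|^2)^{-\nu-H/2}$.

**Definition 1 (Standard DGP).** Let $L\ge2$, and let $H_0=d,H_1,\dots,H_L=1$ be positive integers. A standard DGP is a composition $f=g_L\circ\cdots\circ g_1$ of independent random maps $g_\ell:\mathbb R^{H_{\ell-1}}\to\mathbb R^{H_\ell}$, each with IID centered stationary GP coordinates. Either all kernels are RBF, or all are Matérn with smoothness $\nu_1>1$ and $\nu_2,\dots,\nu_L>0$. Observations carry IID $\mathcal N(0,\sigma^2)$ noise. All hyperparameters, including $\sigma$, are positive rationals, and they may differ between layers.

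The DGP is fixed throughout. An algorithm receives only rational data $(x_i,y_i)_{i\le N}$ with $|y_i|\le1$. Write $\mathbf f=(f(x_i))_{i\le N}$ and
$$
\mu=\mathbb E[\mathbf f\mid y],\qquad Z=\mathbb E\,e^{-\|y-\mathbf f\|^2/2\sigma^2},\qquad \mathcal E=\frac{\|y\|^2}{2\sigma^2}.
$$
The marginal likelihood is $(2\pi\sigma^2)^{-N/2}Z$. The zero function would give $-\log Z=\mathcal E$.

Given its hidden layers, a DGP is a GP, so its law is a mixture of Gaussians over a random kernel matrix $K$ (Damianou and Lawrence, 2013; Agrawal et al., 2020). Put $S=K(K+\sigma^2I)^{-1}$. Given the hidden layers and $y$, the vector $\mathbf f$ has law $\mathcal N(Sy,\sigma^2S)$. Hence $\mu=\mathbb E[S\mid y]\,y$. Since $0\preceq S\preceq I$, we obtain the following.

**Proposition 2 (Trivial estimate).** *Every data set satisfies $\|\mu-y/2\|\le\|y\|/2$. Equivalently, $\|\mu\|^2\le\langle y,\mu\rangle$.*

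## 3 The DGP hardness theorem

In this section, we state the main theorem and derive its consequences for prediction, variational inference and sampling.

### 3.1 Statement of main theorem

Proposition 2 places $\mu$ in a ball with poles $0$ and $y$. Our theorem says that it is hard to tell the poles apart. A *randomized reduction* runs in polynomial time and produces an instance of the correct type with probability at least $0.9$.

**Theorem 3 (DGP hardness theorem).** *Fix a standard DGP and $\varepsilon\in(0,1/2)$. It is NP-hard under randomized reductions to distinguish data sets satisfying*

*(a) $\|\mu-y\|\le\varepsilon\|y\|$ and $-\log Z\le\varepsilon\mathcal E$*

*from data sets satisfying*

*(b) $\|\mu\|\le\varepsilon\|y\|$ and $-\log Z\ge(1-\varepsilon)\mathcal E$.*

*This holds even if all inputs lie in the segment $[0,N]$ of the first coordinate axis and all labels are $\pm a$, where $a=\min(1,\sigma/2)$.*

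**Remark 4 (Smallest hard model).** The theorem covers $f=g_2\circ g_1$ for two scalar GPs on the real line, with RBF, Matérn-3/2 or Matérn-5/2 kernels. Removing either layer leaves a problem solvable with $O(N^3)$ operations.

**Remark 5 (Length scales).** By rescaling, we may instead put the inputs in $[0,1]$ and give the first layer a length scale of order $1/N$.

**Remark 6 (Scope).** This is a worst-case result, and it makes no claim about data drawn from the prior. The proof needs the first layer to be nearly affine on short intervals, so it does not cover $\nu_1\le1$. For two-layer RBF models, the hard data sets contain repeated inputs.

The reduction starts from a constraint satisfaction problem shown to be hard by Chan (2016), which we state in Appendix A. The proof is in Appendix B, which opens with a sketch.

### 3.2 Consequences for approximate inference

**Corollary 7.** *Fix a standard DGP and $\delta\in(0,1/2)$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm does any of the following on all data sets:*

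*(i) output, with probability at least $2/3$, a vector within $(\frac12-\delta)\|y\|$ of $\mu$;*

*(ii) output, with probability at least $2/3$, a number in $[\log Z-(1-\delta)\mathcal E,\ \log Z]$;*

*(iii) sample within total variation distance $\frac12-\delta$ of the posterior of $\mathbf f$, with coordinates rounded to multiples of $1/N$.*

By Prop. 2, the constant $1/2$ in (i) is optimal. Part (i) also rules out computing the predictive mean at arbitrary query points to within the constant $(\frac12-\delta)a$.

Part (ii) concerns variational inference. The gap between the log marginal likelihood and an evidence lower bound is the Kullback–Leibler divergence from the approximation to the posterior. Consider any polynomial-time method that can evaluate its own bound. Unless NP ⊆ BPP, its divergence is $\Omega(N)$ on infinitely many data sets, whatever variational family it uses.

## 4 Bounded domains separate the kernels

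Suppose now that the length scales are fixed and the inputs lie in the unit cube. A Matérn process has new randomness at every scale, so the construction can be shrunk to fit. The labels shrink as well, and we compensate by repeating observations.

**Proposition 8 (Matérn kernels).** *For a standard Matérn DGP, distinguishing (a) from (b) remains NP-hard under randomized reductions for inputs in $[0,1]$ and labels $\pm a$, where $a$ is now inverse polynomial in $N$. This also holds if fixed linear mean functions are added to $g_1,\dots,g_{L-1}$.*

The last clause covers the mean functions of Salimbeni and Deisenroth (2017). In contrast, an RBF process on the unit cube has only polylogarithmically many degrees of freedom at inverse polynomial precision.

**Proposition 9 (RBF kernels).** *For a standard two-layer RBF DGP with inputs in $[0,1]^d$, a vector within $\|y\|/N$ of $\mu$ can be computed in time $\exp(O(\log^{d+1}N))$ times a polynomial in the input length.*

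Thus Thm. 3 cannot be extended to a fixed bounded domain for all standard DGPs, unless NP has randomized quasi-polynomial algorithms. Both propositions are proved in Appendix C.

## 5 Conclusion

A single hidden unit takes GP regression from exact polynomial-time inference to a problem on which no efficient algorithm improves on the error constant of $y/2$, unless NP ⊆ BPP. Any guarantee for a DGP inference method must therefore make assumptions about the data. The most natural next question is whether inference is efficient for data drawn from the prior. The cases of a rough first layer, and of three or more RBF layers on a bounded domain, are also not settled here.

## Appendix A. Background results

**Constraint satisfaction.** For $r\ge2$, let $q=2^r-1$ and let
$$
\mathcal C=\big\{\big((-1)^{\langle u,l\rangle}\big)_{l\in\mathbb F_2^r\setminus\{0\}}:u\in\mathbb F_2^r\big\}\subset\{\pm1\}^q
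$$
be the Hadamard code. It is a group of order $q+1$ under coordinatewise multiplication. The coordinates of a uniform element are unbiased and pairwise independent.

An *instance* consists of a set of variables $V=V_1\sqcup\dots\sqcup V_q$ and a list of constraints $(v_1,\dots,v_q;b)$, with $v_l\in V_l$ and $b\in\{\pm1\}^q$. An assignment $\alpha:V\to\{\pm1\}$ satisfies such a constraint if $(\alpha(v_l))_l\in b\,\mathcal C$.

**Theorem 10 (Chan, 2016).** *For fixed $r\ge2$ and $\eta>0$, it is NP-hard to distinguish yes-instances, where some assignment satisfies at least a fraction $1-\eta$ of the constraints, from no-instances, where every assignment satisfies at most a fraction $(q+1)2^{-q}+\eta$.*

This is Chan's main theorem, whose instances are $q$-partite, applied to $\mathcal C$. We always take $\eta=2^{-q}$.

**Gaussian processes.** Let $g$ be a centered GP with reproducing kernel Hilbert space $\mathcal H$. We use three standard inequalities.

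- *Shift inequality* (see van der Vaart and van Zanten, 2008). If $u\in\mathcal H$ and $A=-A$, then $\Pr(g-u\in A)\ge e^{-\|u\|_{\mathcal H}^2/2}\Pr(g\in A)$.
- *Šidák's inequality* (Šidák, 1967). Centered jointly Gaussian variables satisfy $\Pr(|\xi_i|\le t_i\ \forall i)\ge\prod_i\Pr(|\xi_i|\le t_i)$.
- *Concentration* (Borell, 1975). If a seminorm, finite and continuous on the sample space, satisfies $\|u\|_*\le A\|u\|_{\mathcal H}$, then $\Pr(\|g\|_*>\mathbb E\|g\|_*+A\sqrt{2t})\le e^{-t}$.

If $g$ is stationary on $\mathbb R^H$ with spectral density $p$, then $\|u\|_{\mathcal H}^2$ is a constant times $\int|\hat u|^2/p$. Suppose that $\hat\Phi$ is supported in $[-4\pi,4\pi]^H$. Bounding $p$ below on $[-4\pi/w,4\pi/w]^H$ and applying Plancherel's identity gives
$$
\|\Phi(\cdot/w)\|_{\mathcal H}^2\le C\,(w^H+w^{-2\nu})\,\|\Phi\|_{L^2}^2. \tag{1}
$$
This holds for all $w>0$ in the Matérn case, and for $w\ge1$ in the RBF case. **For RBF layers we set $\nu=2$ throughout.**

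**Posteriors.** The posterior has density $e^{-\|y-\mathbf f\|^2/2\sigma^2}/Z$ with respect to the prior. Nonnegativity of relative entropy and Jensen's inequality give, respectively,
$$
\mathbb E\big[\|y-\mathbf f\|^2\mid y\big]\le-2\sigma^2\log Z,\qquad -\log Z\le C_0N. \tag{2}
$$
Here $C_0=(1+\operatorname{Var}g_L(0))/2\sigma^2$, so that also $\mathcal E\le C_0N$.

## Appendix B. The DGP hardness theorem

We arrange the inputs in short windows. In each window, the labels record random satisfying assignments of a few random constraints.

For a yes-instance, almost all labels can be read from one table of polynomial size (Lemma 11). The DGP gives such lookups substantial prior mass (Lemma 13), so its posterior fits the data.

For a no-instance, the labels look like random signs to every fixed function (Lemma 12). If the labels are weak relative to the noise, this bounds the marginal likelihood of every prior (Lemma 14). Two-layer RBF models need stronger data to pay for a lookup. For them we combine Lemma 12 with a count of the functions that the posterior can reach (Lemma 15).

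### B.1 Notation

Constants $C$ and implied constants depend only on the DGP. Fix $\gamma\in(0,1/2)$. We take $r$ large in terms of the DGP and $\gamma$, and in particular $r/q\le\gamma$ and $2^{-q}\le\gamma$. We then assume that $n=|V|$ is large in terms of all of these, adding unused variables if necessary.

Fix an integer $D$ with $D\ge8+4H+4\nu+2H/\nu$ for every layer, where $H$ is the layer's input dimension and $\nu$ its smoothness. Set
$$
k=\lceil\log_2n\rceil,\qquad m=kn,\qquad B=(q+1)^k,\qquad M=mB,\qquad T=B^D.
$$
All of these are polynomial in $n$. Moreover $m\le B^{2/r}$, $M\le B^2$ and $kq\le B$.

The *sites* are the points
$$
x_{t,j}=\rho\,(t+j/M),\qquad 0\le t<T,\quad0\le j<m,
$$
on the first coordinate axis, with $\rho$ given below. The sites with a common $t$ form a *window*. We identify the positions $j$ with pairs $(i,v)\in[k]\times V$.

For each $t$ and each $i\in[k]$, independently draw a uniform constraint $(v_1,\dots,v_q;b)$ and a uniform $(e_1,\dots,e_q)\in b\,\mathcal C$. Declare each site $x_{t,(i,v_l)}$ *observed*, with sign $e_l$. This gives $N_0=Tkq$ distinct observed sites $x$, with signs $e(x)$. The data set lists each of them $R$ times with label $a\,e(x)$, so $N=RN_0$.

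There are three settings. The numbers $s_\ell$ will be the spacings of table entries in the hidden layers, and we put $s_L=a$.

| Setting | Used for | $\rho$ | $s_1$ | $s_\ell$, $1<\ell<L$ | $a$ | $R$ |
|---|---|---|---|---|---|---|
| I | Thm. 3, except two-layer RBF | $1$ | $1/M$ | $1$ | $\min(1,\sigma/2)$ | $1$ |
| II | Thm. 3, two-layer RBF | $1$ | $1$ | none | $\min(1,\sigma/2)$ | $B^4$ |
| III | Prop. 8 | $1/T$ | $\rho^{\nu_1}/M$ | $s_{\ell-1}^{\nu_\ell}$ | largest power of 2 at most $s_{L-1}^{\nu_L}$ | $\lfloor\sigma^2/4a^2\rfloor$ |

Let $\lambda=Ra^2/\sigma^2$, so that $\mathcal E=\lambda N_0/2$. In every setting $\lambda\ge1/C$, and in settings I and III also $\lambda\le1/4$. Since $\log B=kr\log2$,
$$
Tk\le T\log B\le\gamma N_0,\qquad Tk+\lambda T\log B\le C\gamma\mathcal E. \tag{3}
$$

### B.2 Main lemmas and theorem

The first lemma covers all satisfying local assignments by a few global ones. Coverings of this kind come from work on the hardness of graph coloring (Feige and Kilian, 1998; Chan, 2016).

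**Lemma 11 (Yes-instances have a small table).** *For a yes-instance, the following holds with probability at least $0.9$. There are a table $\theta=(\theta_0,\dots,\theta_{M-1})\in\{\pm1\}^M$ and addresses $z_t\in\{0,\dots,B-1\}$ such that $e(x_{t,j})=\theta_{z_tm+j}$ at all but $10\gamma N_0$ observed sites.*

*Proof.* Let $\alpha$ satisfy a fraction at least $1-2^{-q}$ of the constraints. For $\chi\in\mathcal C$, define $\alpha^\chi(v)=\chi_l\,\alpha(v)$ for $v\in V_l$. Identify addresses with tuples $(\chi^1,\dots,\chi^k)\in\mathcal C^k$. At such an address, let the table entry in position $(i,v)$ be $\alpha^{\chi^i}(v)$.

Suppose that $\alpha$ satisfies the constraint drawn for $(t,i)$. Then $(\alpha(v_l))_l$ and $(e_l)_l$ lie in the same coset of $\mathcal C$. So some $\chi\in\mathcal C$ gives $e_l=\alpha^\chi(v_l)$ for all $l$, and we take it as the $i$-th component of $z_t$. For violated constraints we choose this component arbitrarily. By Markov's inequality, with probability at least $0.9$, at most a fraction $10\cdot2^{-q}$ of the drawn constraints are violated. ∎

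**Lemma 12 (No-instances look like noise).** *For a no-instance and any fixed function $\varphi$ from the sites to $[-1,1]$,*
$$
\mathbb E\prod_{x\text{ observed}}\big(1+e(x)\varphi(x)\big)\le2^{Tk}.
$$

*Proof.* The expectation factors over the $Tk$ pairs $(t,i)$. Each factor has the form $\mathbb E\prod_l(1+e_l\alpha(v_l))$ for some $\alpha:V\to[-1,1]$. It is affine in each value $\alpha(v)$, so it is maximized by an $\alpha$ with values $\pm1$. For such $\alpha$ it equals
$$
2^q\Pr\big(e_l=\alpha(v_l)\ \forall l\big)=\frac{2^q}{q+1}\Pr(\alpha\text{ satisfies the constraint})\le1+\frac1{q+1}\le2.\qquad∎
$$

**Lemma 13 (Lookups have substantial prior mass).** *In every setting, for all $\theta\in[-1,1]^M$ and all addresses $z_0,\dots,z_{T-1}$, the prior satisfies*
$$
\Pr\big(|f(x_{t,j})-a\theta_{z_tm+j}|\le\gamma a\ \text{ for all }t,j\big)\ge e^{-C\lambda T\log B}.
$$

We prove this in Appendix B.3.

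**Lemma 14 (Weak labels are ignored).** *In settings I and III, a no-instance gives, with probability at least $0.9$,*
$$
\langle y,\mu\rangle\le C\gamma\|y\|^2,\qquad-\log Z\ge(1-C\gamma)\mathcal E. \tag{4}
$$

*Proof.* Define the convex function
$$
\Lambda(\beta)=\log\mathbb E_f\exp\Big(\frac{\beta\langle y,\mathbf f\rangle-\|\mathbf f\|^2/2}{\sigma^2}\Big).
$$
Then $\Lambda(1)=\log Z+\mathcal E$ and $\Lambda'(1)=\langle y,\mu\rangle/\sigma^2$.

Let $\beta\in\{1,2\}$, so that $\beta\sqrt\lambda\le1$. Write $\zeta=\sqrt R\,f(x)/\sigma$ and $\varphi(x)=e^{-\zeta^2/2}\sinh(\beta\sqrt\lambda\,\zeta)$. Since $|\sinh u|\le\cosh u\le e^{u^2/2}$, we have $|\varphi|\le1$. An observed site contributes the factor
$$
\exp\big(\beta\sqrt\lambda\,e(x)\zeta-\zeta^2/2\big)=e^{-\zeta^2/2}\cosh(\beta\sqrt\lambda\,\zeta)+e(x)\varphi(x)\le1+e(x)\varphi(x).
$$
For fixed $f$, the function $\varphi$ does not depend on the random draws. Fubini's theorem and Lemma 12 give $\mathbb E\,e^{\Lambda(\beta)}\le2^{Tk}$. By Markov's inequality, with probability at least $0.9$,
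$$
\max\{\Lambda(1),\Lambda(2)\}\le Tk\log2+\log20\le Tk.
$$
Together with (3), this proves the second part of (4).

Lemma 13 with $\theta=0$ gives $\Lambda(1)\ge-C\lambda T\log B-2\gamma\lambda N_0\ge-C\gamma\mathcal E$. By convexity, $\Lambda'(1)\le\Lambda(2)-\Lambda(1)\le C\gamma\mathcal E$, which is the first part. ∎

**Lemma 15 (Two RBF layers cannot memorize the labels).** *In setting II, a no-instance gives (4) with probability at least $0.9$.*

We prove this in Appendix B.4.

**Proof of Thm. 3.** Apply the construction, in setting I or II, to an instance from Thm. 10. It runs in polynomial time, and its inputs lie in $[0,T]\subset[0,N]$.

For a yes-instance, take $\theta$ and $z_t$ from Lemma 11. On the event in Lemma 13, the residual is at most $\gamma a$ where the sign matches the table, and at most $3a$ elsewhere. So $\|y-\mathbf f\|^2\le(\gamma^2+90\gamma)\|y\|^2$ on that event. By (3),
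$$
-\log Z\le C\lambda T\log B+91\gamma\mathcal E\le C\gamma\mathcal E.
$$
Jensen's inequality and (2) then give $\|y-\mu\|^2\le C\gamma\|y\|^2$.

For a no-instance, Lemma 14 or 15 gives (4), and Prop. 2 gives $\|\mu\|^2\le C\gamma\|y\|^2$. Choosing $\gamma$ with $C\gamma\le\varepsilon^2$ completes the proof. ∎

**Proof of Cor. 7.** Take $\varepsilon=\delta/10$ in Thm. 3. For (i), the output has norm above $\|y\|/2$ in case (a) and below it in case (b). For (ii), the output is above $-(1-\delta/2)\mathcal E$ in case (a) and below it in case (b).

For (iii), let $W=\langle y,\mathbf f\rangle/\|y\|^2$. Given $y$ and the hidden layers, $W$ has mean $y^\top Sy/\|y\|^2\in[0,1]$ and variance at most $\sigma^2/(a^2N)$. The posterior expectation of this mean is at least $1-\varepsilon$ in case (a) and at most $\varepsilon$ in case (b). Rounding changes $W$ by $O(1/N)$. By Markov's and Chebyshev's inequalities, comparing $W$ with $1/2$ errs with probability at most $3\varepsilon+o(1)$. With the approximate sampler, it errs with probability at most $\frac12-\delta/2$, and a majority vote reduces this below $1/3$.

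In each case we decide the problem in Thm. 10 with probability at least $0.9\cdot\frac23>\frac12$, so NP ⊆ BPP. ∎

### B.3 Verifying the prior mass of lookups

We steer each layer toward a target function with the shift inequality. The next lemma controls the remaining fluctuation. It charges for each cluster of points and almost nothing for the individual points.

**Lemma 16 (Pinning).** *Let $g$ be a scalar centered GP with an RBF or Matérn kernel. Let $X$ be a finite set covered by $P$ balls of radius $\tau\le1/2$, and let $0<\eta\le1/2$. If $\Delta=\tau^{2\nu}\log(1/\tau)/\eta^2$ is below a sufficiently small constant, then*
$$
\Pr\Big(\max_{x\in X}|g(x)|\le\eta\Big)\ge\exp\big(-CP\log(1/\eta)-C|X|\Delta\big).
$$

*Proof.* Let $J=\lceil\nu\rceil-1$. The process has mean-square derivatives up to order $J$. Expand $g(x)$ to order $J$ about the center of a ball containing $x$. By the spectral representation, the remainder has variance at most
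$$
C\int\min\big\{(\tau|\omega|)^{2J+2},(\tau|\omega|)^{2J}\big\}\,p(\omega)\,d\omega\le C\tau^{2\nu}\log(1/\tau).
$$
Here we used $p(\omega)\le C(1+|\omega|)^{-2\nu-H}$ and $J<\nu\le J+1$.

Require each of the $O(1)$ Taylor coefficients at each center to be at most $\eta/C$ in absolute value, so that the Taylor polynomials are bounded by $\eta/2$ on their balls. Each requirement has probability at least $\eta^{C}$. Require also that each remainder be at most $\eta/2$ in absolute value. By Chebyshev's inequality, each of these has probability at least $1-C\Delta\ge e^{-2C\Delta}$. Šidák's inequality lets us multiply the probabilities. ∎

**Proof of Lemma 13.** Let $\psi(x)=(\sin(\pi x)/\pi x)^4$ and $\Psi(v)=\prod_i\psi(v_i)$. We have $\psi(0)=1$, $\psi$ vanishes at the other integers, and $\psi'$ vanishes at all integers. Both $\psi$ and $x\psi(x)$ have Fourier support in $[-4\pi,4\pi]$. They and their first two derivatives are $O((1+|x|)^{-3})$.

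Write $c(t,j)=z_tm+j$, let $\mathbf e_1$ be the first basis vector, and let $\gamma'$ be a sufficiently small constant multiple of $\gamma$. We will arrange that, for each $\ell<L$,
$$
\big|(g_\ell\circ\cdots\circ g_1)(x_{t,j})-s_\ell\,c(t,j)\,\mathbf e_1\big|_\infty\le2\ell\gamma's_\ell\quad\text{for all }t,j. \tag{5}
$$

At layer $\ell$ we condition on the earlier layers. Then $g_\ell$ is evaluated at no more than $Tm$ fixed points. At these points we require its first coordinate to be within $\gamma's_\ell$ of a target $u_\ell$, and its other coordinates to be within $\gamma's_\ell$ of zero.

Suppose that Lemma 16 applies with $\eta=\gamma's_\ell$, with $P$ balls, and with $\Delta\le1/m$. Since $\log(1/\eta)\le C\log B$, the shift inequality bounds the negative log probability of our requirement by
$$
\tfrac12\|u_\ell\|_{\mathcal H}^2+CP\log B+CT. \tag{6}
$$
It suffices to show that (6) is at most $C\lambda T\log B$ at every layer.

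*First layer.* Restricted to the axis, the first kernel is a one-dimensional kernel of the same type and smoothness. Put
$$
\Phi(x)=\sum_{t=0}^{T-1}\big(z_t/B+x-t\big)\psi(x-t),\qquad u_1(x)=s_1M\,\Phi(x/\rho).
$$
Then $\Phi(t)=z_t/B$, $\Phi'(t)=1$ and $|\Phi''|\le C$. Since $j/M<1/B$, Taylor's theorem gives
$$
u_1(x_{t,j})=s_1\big(c(t,j)+O(m/B)\big).
$$
As $m/B\to0$, our requirement implies (5) for $\ell=1$.

The function $\Phi$ is bounded and has $L^1$ norm at most $CT$, so $\|\Phi\|_{L^2}^2\le CT$. By (1),
$$
\|u_1\|_{\mathcal H}^2\le C(s_1M)^2\rho^{-2\nu_1}T.
$$
This is at most $CT$ in settings I and III, and at most $CB^4T\le C\lambda T$ in setting II.

Cover the sites by $P=T$ balls of radius $\rho/B$. Since $s_1\ge\rho^{\nu_1}/M$,
$$
m\Delta\le C\gamma'^{-2}m^3B^{2-2\nu_1}\log B\le C\gamma'^{-2}B^{6/r+2-2\nu_1}\log B.
$$
Because $\nu_1>1$ and $r$ is large, this tends to zero as $n$ grows. So (6) has the required size.

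*Targets for the later layers.* Write $s=s_{\ell-1}$, $H=H_{\ell-1}$ and $\nu=\nu_\ell$. For $1<\ell<L$, put
$$
\Phi(v)=v_1\Psi(v),\qquad u_\ell(v)=s_\ell M^2\,\Phi\big(v/(sM^2)\big).
$$
If $|v|_\infty\le sM$, then $u_\ell(v)=s_\ell\,(v_1/s+O(1/M))$. Hence (5) passes from $\ell-1$ to $\ell$. For $\ell=L$, put
$$
\Phi(v)=\sum_{c=0}^{M-1}\theta_c\Psi(v-c\,\mathbf e_1),\qquad u_L(v)=a\,\Phi(v/s).
$$
This $\Phi$ is $C$-Lipschitz, satisfies $\Phi(c\,\mathbf e_1)=\theta_c$, and has $\|\Phi\|_{L^2}^2\le CM$. By (5), our requirement gives $|f(x_{t,j})-a\theta_{c(t,j)}|\le C\gamma'a\le\gamma a$.

*Cost of the later layers.* In every setting, $s,s_\ell\le1$ and $1/C\le s_\ell/s^\nu\le M^\nu$. For RBF layers, the dilations used above are at least $1$. So (1) applies and gives
$$
\|u_\ell\|_{\mathcal H}^2\le CM^{4+2H+2\nu}\le CT.
$$
By (5), the evaluation points lie in $M$ cubes of side $2s$. These are covered by $P\le CM^{1+H/\nu}\le CT$ balls of radius $sM^{-1/\nu}$. For this radius,
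$$
\Delta\le C\gamma'^{-2}M^{-2}\log B\le1/m.
$$
So (6) is at most $CT\log B$. Multiplying the conditional probabilities over the $L$ layers proves the lemma. ∎

### B.4 Establishing the bound for two RBF layers

**Proof of Lemma 15.** Write $h$ for the restriction of $g_1$ to the axis, $g=g_2$ and $H=H_1$. Put $J=D+8$ and $Q=[-B^3-1,B^3+1]^H$. Note that $N\le TB^5=B^{D+5}$ and $\operatorname{vol}Q\le N$.

*Step 1: a regularity event.* For an RBF process, a squared Sobolev norm of fixed order on a box has expectation proportional to the volume. On $\mathcal H$, the same norm is at most $C\|\cdot\|_{\mathcal H}$ whatever the box, because $p$ decays faster than every power. Apply concentration to these norms, and then Sobolev embedding on unit cubes. We find that the event
$$
\mathcal G=\Big\{\sum_{t<T}\|h\|^2_{C^J[t,t+1]}\le CN,\quad\|g\|_{C^{2H}(Q)}\le C\sqrt N\Big\}
$$
fails with prior probability at most $e^{-(C_0+1)N}$. By (2), it fails with posterior probability at most $e^{-N}$.

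*Step 2: a finite approximating family.* Suppose that $\mathcal G$ holds. Call window $t$ *good* if $\|h\|_{C^J[t,t+1]}\le B^3$. At most $CN/B^6\le CT/B$ windows are not good.

On a good window, replace $h$ by its Taylor polynomial of degree $J-1$ at $t$, with coefficients rounded to multiples of $1/N$. Call the result $\tilde h$. At the sites of the window, the error in each coordinate is at most $B^{3-J}+2/N\le3/N$. There are at most $(3B^3N)^{JH}\le B^C$ choices of $\tilde h$ per window.

The unit ball of $C^{2H}([0,1]^H)$ has a uniform $\eta$-net of log cardinality at most $C\eta^{-1/2}$ (Kolmogorov and Tikhomirov, 1961). Apply this on each unit cube of $Q$. Then $g$ is within $1/B$ of a function $\tilde g$ from a fixed family of log cardinality at most
$$
CB^{3H}(B\sqrt N)^{1/2}\le CB^{3H+(D+7)/4}\le CT.
$$

Let $\tilde f=\tilde g\circ\tilde h$ on good windows and $\tilde f=0$ on the others. Since $g$ is $C\sqrt N$-Lipschitz on $Q$, we have $|f-\tilde f|\le C/\sqrt N+1/B\le2/B$ at all sites of good windows. The possible $\tilde f$ form a family $\mathcal F$ with
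$$
\log|\mathcal F|\le CT\log B\le CTkr.
$$
This family does not depend on the random draws of the reduction.

*Step 3: a union bound.* Let $[u]$ denote $u$ clipped to $[-1/\gamma,1/\gamma]$. For $\tilde f\in\mathcal F$, apply Lemma 12 to $\varphi=\gamma^3[\tilde f]$, which is bounded by $\gamma^2$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, Markov's inequality gives
$$
\Pr\Big(\sum_{x\text{ observed}}e(x)[\tilde f(x)]\ge2\gamma N_0\Big)\le2^{Tk}e^{-\gamma^4Tkq}.
$$
For large $r$, we have $|\mathcal F|\,2^{Tk}e^{-\gamma^4Tkq}\le0.1$. So with probability at least $0.9$ none of these events occurs, and we assume this from now on.

On $\mathcal G$, Step 2 now gives
$$
\frac1{N_0}\sum_{x\text{ observed}}e(x)[f(x)]\le2\gamma+\frac2B+\frac{C}{\gamma B}\le3\gamma.
$$
Since $|u-[u]|\le\gamma u^2$, it follows that
$$
\langle y,\mathbf f\rangle\le a\gamma\,(3N+\|\mathbf f\|^2)\qquad\text{on }\mathcal G. \tag{7}
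$$

*Step 4: conclusion.* By (2), $\mathbb E[\|\mathbf f\|^2\mid y]\le CN$. Take posterior expectations, using (7) on $\mathcal G$ and the Cauchy–Schwarz inequality on its complement. This gives
$$
\langle y,\mu\rangle\le C\gamma N+CNe^{-N/2}\le C\gamma\|y\|^2.
$$
Because $2a\gamma\le1$, (7) also implies $\|y-\mathbf f\|^2\ge\|y\|^2-6a\gamma N$ on $\mathcal G$. Therefore
$$
Z\le e^{-\mathcal E+3a\gamma N/\sigma^2}+e^{-(C_0+1)N}\le2e^{-(1-C\gamma)\mathcal E}.
$$
Since $\mathcal E\to\infty$, both parts of (4) follow. ∎

## Appendix C. Bounded domains separate the kernels

**Proof of Prop. 8.** Use setting III. The inputs lie in $[0,1]$. Both $1/a$ and $R$ are at most $B^C$, so the reduction runs in polynomial time, and $a\ge1/(C\sqrt N)$ because $\lambda\ge1/C$. Lemmas 11–14 cover this setting, so the proof of Thm. 3 applies unchanged.

Now add linear means to the hidden layers. Proposition 2 still holds, as does the first inequality in (2), and only Lemma 13 needs a change. In its proof, every layer is evaluated inside a cube $[-M,M]^H$. On this cube, each coordinate of the mean agrees with $M\Phi(\cdot/M)$ for a fixed smooth, compactly supported $\Phi$. That function has squared Matérn norm at most $CM^{2+H}\le CT$. Subtracting it from the target of the corresponding coordinate preserves the bound on (6). ∎

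**Proof of Prop. 9.** We may assume that $N$ is large, by replacing it with a larger constant in the choices below. Each coordinate of $h=g_1$ has the expansion
$$
\sqrt v\,e^{-\kappa^2|x|^2/2}\sum_{\alpha\in\mathbb N_0^d}\xi_\alpha\frac{(\kappa x)^\alpha}{\sqrt{\alpha!}},
$$
where $v$ is its variance and the $\xi_\alpha$ are IID standard normal. Each basis function is bounded by $\sqrt v$. For a suitable $J=O(\log N)$, the terms with $|\alpha|>J$ have total variance at most $v\sum_{j>J}(\kappa^2d)^j/j!\le N^{-40}$ at each input.

Discard those terms. Clip each of the remaining $O(\log^dN)$ coefficients to $[-N,N]$, and round it to a multiple of $N^{-20}$. Call the resulting function $\tilde h$. Outside an event of probability at most $e^{-N^2/3}$, we have $|h-\tilde h|\le N^{-18}$ at every input. The outer kernel is Lipschitz, so the corresponding kernel matrices then satisfy $\|K-\tilde K\|_{\rm op}\le CN^{-17}$.

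Integrating out the outer layer gives
$$
\mu=\frac{\mathbb E[w(K)S(K)]}{\mathbb E\,w(K)}\,y,\qquad w(K)=\det(I+K/\sigma^2)^{-1/2}\,e^{-y^\top(K+\sigma^2I)^{-1}y/2}.
$$
On positive semidefinite matrices with the operator norm, $S$ is $C$-Lipschitz and $\log w$ is $CN$-Lipschitz. Also $e^{-CN}\le w\le1$ at both $K$ and $\tilde K$, because their traces are $O(N)$. The exceptional event is therefore negligible, and replacing $K$ by $\tilde K$ changes $\mu$ by $O(N^{-16})\|y\|$.

The expectations over $\tilde K$ are sums of $N^{O(\log^dN)}$ terms. The probability of each term is a product of Gaussian interval probabilities. This probability and $w(\tilde K)$ can be computed to relative accuracy $N^{-16}$ in polynomial time, and $S(\tilde K)$ to the same absolute accuracy. This proves the claim. ∎
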